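# A Multiple-Index Model With Weak Nonlinearity: Minimax Rates and a Threshold for Consistency

Claude

*Autonomous unpublished manuscript*

In the model $Y=\gamma^\top X+G(B^\top X)+\varepsilon$, the $d$ nonlinear directions are identified through the covariance matrix of the regression gradient. Xia (2008) obtained a convergence rate with this matrix fixed. We determine how the optimal rate depends on its eigenvalues.

We assume a fixed number of covariates, a link of Hölder smoothness $s>1$, bounded conditional variance, and a design density bounded above and below on a given region. The density is either known, or unknown with a given bound $q<2s$ on $d$. If the smallest of the $d$ eigenvalues exceeds a large multiple of $(\sqrt{\log n}/n)^{(4s-4)/(4s+d)}$, then the minimax rate for the $j$th estimated direction is $(n\lambda)^{-1/2}+n^{-1}\lambda^{-(4s+d-2)/(4s-4)}$, where $\lambda$ is the $j$th eigenvalue. One estimator attains all these rates without knowing the eigenvalues or $d$. Below a small multiple of the same threshold, the index space, the linear component and the dimension cannot be estimated uniformly consistently.

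KEY WORDS: Average derivative; Dimension reduction; Minimax rate; Model selection; Weak identification.

## 1. INTRODUCTION

Let $Y$ be a response, $X$ a vector of $p$ covariates, and $M(x)=E(Y|X=x)$. Dimension reduction for the mean starts from

$$\text{Model (A):}\quad M(x)=m(B_A^\top x),$$

where $B_A$ has few columns. Xia (2008) allowed one direction to act linearly:

$$\text{Model (B):}\quad M(x)=\gamma^\top x+G(B^\top x),\qquad B^\top B=I_d.$$

With the bandwidth that he prescribes, his Theorem 5.1 gives the rate $n^{-1/2}+n^{-4/(d+4)}\log n$ for $(\gamma,B)$. That theorem concerns one fixed distribution, under which $\nabla G$ has a nonsingular covariance matrix. It does not cover directions that are nearly linear, although these are the directions that make the choice between (A) and (B) difficult.

To measure nonlinearity, fix a bounded open set $D$ and a window $\phi\in C_c^\infty(D)$ with $\phi\ge0$ and $\int\phi^2=1$. The window takes the place of Xia's trimming function. Put

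$$b=\int\phi^2\nabla M,\qquad \Omega=\int\phi^2(\nabla M-b)(\nabla M-b)^\top .$$

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Omega$. Let $\mathcal S$ be its column space, $d_B=\dim\mathcal S$, $\Pi$ the orthogonal projection on $\mathcal S$, and $\gamma_0=(I-\Pi)b$. In model (B), $\mathcal S\subset\operatorname{span}(B)$. If $\mu_d>0$, the two spaces coincide and $\gamma_0$ is the part of $\gamma$ orthogonal to them.

For a link of smoothness $s>1$, define

$$r_n(\lambda)=\frac1{\sqrt{n\lambda}}+\frac1n\,\lambda^{-\frac{4s+d-2}{4s-4}},\qquad \lambda_n^*=\Big(\frac{\sqrt{\log n}}n\Big)^{\frac{4s-4}{4s+d}}.\tag{1}$$

Assume that, on $D$, the density $f$ of $X$ is bounded above and below and the conditional variance is at most $\sigma^2$. Let $q<p$ be a given upper bound on $d$, and suppose that $f$ is known or $q<2s$.

When $\mu_d\ge C\lambda_n^*$, our estimator gives orthonormal directions $\hat v_1,\dots,\hat v_d$ such that $\hat v_j$ is within $O_P\{r_n(\mu_j)\}$ of $\mathcal S$. It estimates $\gamma_0$ at the rate $r_n(\mu_d)$. These rates and the threshold, including its logarithm, are optimal up to constants. For unknown $f$ and $q\ge2s$ we prove an upper bound but do not claim that it is optimal.

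Several earlier results concern a fixed signal. Dalalyan, Juditsky, and Spokoiny (2008), building on Hristache, Juditsky, Polzehl, and Spokoiny (2001), obtained $n^{-2/\max(4,d)}$ up to logarithms for $s=2$. Their constants depend on an identifiability parameter that is kept bounded. Ma and Zhu (2014) studied semiparametric efficiency. Yuan, Xu, Kpotufe, and Hsu (2023) reached the root-$n$ rate for every $d$ with a known design.

Vanishing signals have been studied for sliced inverse regression by Lin, Li, Huang, and Liu (2021) and Huang, Tian, and Lin (2023). There the error scales as $(n\lambda)^{-1/2}$, with $\lambda$ an eigenvalue of $\operatorname{cov}\{E(X|Y)\}$. In our problem the second term of (1) is unavoidable. It resembles the extra variance caused by many weak instruments (Newey and Windmeijer 2009) and the second-order term in shift estimation (Dalalyan, Golubev, and Tsybakov 2006). The power of $n$ in $\lambda_n^*$ is familiar from quadratic functionals of derivatives in known coordinates (Bickel and Ritov 1988; Comminges and Dalalyan 2013). To our knowledge, the rates (1) for unknown directions are new.

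## 2. INITIAL ESTIMATORS

We take an iid sample of size $3n$ and split it into three equal parts. Write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|$ for the Lebesgue $L^2$ norm. Write $\Pi_A$ for the projection on the column space of $A$.

For $\psi=(\psi_1,\dots,\psi_j)^\top$ with entries in $C_c^\infty(D)$, let $A_\psi=\int\nabla M\,\psi^\top$. Integration by parts gives

$$w^\top A_\psi a=-\int M\,\partial_w(a^\top\psi),\qquad w\in\mathbb R^p,\ a\in\mathbb R^j.\tag{2}$$

If $\psi$ is $\phi$ times a smooth function and $\int\psi=0$, then $A_\psi=\int(\nabla M-b)\psi^\top$ has its columns in $\mathcal S$. We call such a $\psi$ an *instrument*. Identity (2) is the average derivative idea of Härdle and Stoker (1989), and Hristache et al. (2001) used families of test functions. We learn a list of instruments from the first part of the sample.

Fix an integer $\bar s\ge s$. For each $1\le d'\le q$, choose a $1/n$-net, of size polynomial in $n$, of the pairs $(\gamma',B')$ with $|\gamma'|\le L$ and $B'^\top B'=I_{d'}$. Here $L$ is the bound in (A3) of the Appendix. For each pair in the net and each $k\in\{1,\dots,n\}$, proceed as follows.

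Keep the observations with $X_i\in D$, and put $U_i=B'^\top X_i$ and $Z_i=Y_i-\gamma'^\top X_i$. Partition $\mathbb R^{d'}$ into cubes of side $1/k$. In each cube, regress $Z_i$ on polynomials in $U_i$ of degree less than $\bar s$, using the minimum-norm least squares solution. Call the result $\hat G$. If $f$ is known, use instead the signed measure $\hat G=n^{-1}\sum_iZ_i\delta_{U_i}/f_U(U_i)$, where $f_U$ is the density of $P(X\in D,\ B'^\top X\in\cdot)$.

Let $K$ be a smooth kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,\bar s$. Put $K_k(u)=k^{d'}K(ku)$. For a function $H$ on $\mathbb R^{d'}$, define

$$H^\circ(x)=\phi(x)\Big\{H(B'^\top x)-\int\phi^2(y)H(B'^\top y)\,dy\Big\}.$$

For each $j\le d'$, let $\hat H$ consist of the first $j$ entries of $\nabla(K_k*\hat G)$, and add $\psi=\phi\hat H^\circ$ to the list. The resulting list $\Psi$ has polynomial size.

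## 3. REFINED ESTIMATORS

By (2), we need to estimate integrals $\int M\zeta$ with $\zeta$ supported in $D$. Let $\mathcal F_q$ be the class of regression functions in (A3). From $m$ observations we use $T_m(\zeta)=\sum_i\omega_iY_i$, where $\omega_i=0$ for $X_i\notin D$ and $\omega$ minimizes

$$\Delta(\omega)^2+\sigma^2|\omega|^2,\qquad \Delta(\omega)=\sup_{F\in\mathcal F_q}\Big|\sum_i\omega_iF(X_i)-\int F\zeta\Big|.$$

This is a minimax linear estimator (Donoho 1994). If $f$ is known, take $\omega_i=\zeta(X_i)/\{mf(X_i)\}$ instead. Lemma A.1 shows that

$$E\Big|T_m(\zeta)-\int M\zeta\Big|\le C_1\rho_m\|\zeta\|,\qquad 
\rho_m=\begin{cases}m^{-1/2},& f\text{ known or }q<2s,\\ m^{-1/2}\log m,& f\text{ unknown},\ q=2s,\\ m^{-s/q},& f\text{ unknown},\ q>2s.\end{cases}\tag{3}$$

For an instrument $\psi$, take an orthonormal basis $(\zeta_i)$ of the span of the first partial derivatives of its entries. The basis has at most $p^2$ elements. Given estimates $t_i$ of $\int M\zeta_i$, replace $M$ in (2) by $\sum t_i\zeta_i$. By the Cauchy–Schwarz inequality, the resulting matrix $A'$ satisfies

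$$|w^\top(A'-A_\psi)a|\le\xi N(w,a),\qquad N(w,a)=\|\partial_w(a^\top\psi)\|,\tag{4}$$

where $\xi^2=\sum_i(t_i-\int M\zeta_i)^2$. For a $p\times j$ matrix $A$ and an orthogonal projection $P$, define

$$\beta_\psi(A,P)=\sup\{N(w,a):|w|\le1,\ Pw=0,\ |Aa|\le1\},\qquad \alpha_\psi(A)=\beta_\psi(A,0).$$

Both are set to $\infty$ if $A$ has rank below $j$. The quantity $\alpha$ determines whether the rank can be trusted, and $\beta$ controls the error in the column space. For a good instrument, our bound on $\beta$ is smaller than that on $\alpha$ by the factor $k$, because the instrument oscillates only along $\mathcal S$.

**Step I (Screening).** Divide the second part of the sample into $J=\lceil8\log(np^2|\Psi|)\rceil$ blocks of size $m=\lfloor n/J\rfloor$. For each $\psi\in\Psi$, let $t_i$ be the median of $T_m(\zeta_i)$ over the blocks (Nemirovsky and Yudin 1983), and let $\tilde A_\psi$ be the resulting matrix. Put $\tau=4pC_1\rho_m$. Call $\psi$ *admissible* if $\tau\alpha_\psi(\tilde A_\psi)\le1/2$. Let $\hat d$ be the largest number of entries of an admissible instrument, or 0 if there is none.

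**Step II (Pilot space).** Among admissible instruments with $\hat d$ entries, minimize $2\tau\beta_\psi(\tilde A_\psi,\Pi_{\tilde A_\psi})$. Let $\hat R_0$ be the minimum and $\tilde\Pi$ the corresponding projection.

**Step III (Choice of instruments).** For each $j\le\hat d$, let $\psi^{(j)}$ minimize

$$\beta_\psi(\tilde A_\psi,\tilde\Pi)+\hat R_0\,\alpha_\psi(\tilde A_\psi)$$

over admissible instruments with $j$ entries. Let $\hat\beta_j$ be the minimum, or $\infty$ if there is no such instrument.

**Step IV (Refitting).** On the third part of the sample, estimate $A_{\psi^{(j)}}$ by $\hat A_j$, using $t_i=T_n(\zeta_i)$. Choose a unit vector $\hat v_j$ in the column space of $\hat A_j$ that is orthogonal to $\hat v_1,\dots,\hat v_{j-1}$. If $\hat A_j$ is undefined or has rank below $j$, require only orthogonality. Finally, put

$$\hat\Pi=\sum_{j\le\hat d}\hat v_j\hat v_j^\top,\qquad \hat b=-T_n(\nabla\phi^2),\qquad\hat\gamma=(I-\hat\Pi)\hat b.$$

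When $\hat d=0$, Steps II and III are skipped. The procedure uses the constants in (A1)–(A3), but it uses neither $d$ nor the eigenvalues.

## 4. MODEL SELECTION

The nonlinear dimension is estimated by $\hat d$. To decide whether there is a linear component, fix $\delta\in(0,1/2)$ and put

$$C_2=C_1\Big(p^3+\sum_l\|\partial_l\phi^2\|\Big),\quad t_\delta=\frac{C_2\rho_n}\delta,\quad \hat R_j=4t_\delta\hat\beta_j,\quad \hat R_\gamma=t_\delta+2L\sum_{j=1}^{\hat d}\hat R_j.$$

These are confidence radii for the statement

$$|(I-\Pi)\hat v_j|\le\hat R_j\quad(1\le j\le\hat d),\qquad|\hat\gamma-\gamma_0|\le\hat R_\gamma.\tag{5}$$

*If $|\hat\gamma|>\hat R_\gamma$, we choose model (B) with $\hat d$ nonlinear indices. Otherwise we choose model (A) with $\hat d$ indices.*

## 5. ASYMPTOTICS

Let $\mathcal P_d$ be the set of distributions satisfying (A1)–(A3) in the Appendix. Constants, and the meaning of "large $n$", depend only on the fixed quantities in those assumptions and in the procedure, including $\delta$. They never depend on the eigenvalues. Put

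$$k(\lambda)=\lambda^{-1/(2s-2)},\qquad\kappa_n(\lambda)=\lambda^{-1/2}\{1+n^{-1/2}k(\lambda)^{s+d/2}\},$$

so that $r_n(\lambda)=n^{-1/2}\kappa_n(\lambda)$.

**Proposition 5.1 (Validity of the radii).** For large $n$ and every distribution in $\mathcal P_q$,

$$P(\hat d>d_B)\le1/n,\qquad P\{\hat d=d_B\text{ and (5) fails}\}\le\delta+1/n.$$

*Remark 5.1.* No eigenvalue condition is needed here. If (5) is reported only when $\hat d=q$, the probability of a false report is at most $\delta+2/n$ over all of $\mathcal P_q$.

**Theorem 5.1 (Rates of the estimators).** Let $1\le d\le q<p$. There are $c,C>0$ with the following property. For large $n$ and every distribution in $\mathcal P_d$ with $\mu_d>0$ and

$$\tau\,k(\mu_d)\,\kappa_n(\mu_d)\le c,\tag{6}$$

with probability at least $1-2\delta$ we have $\hat d=d$, statement (5) holds, and

$$\hat R_j\le C\rho_n\kappa_n(\mu_j)\quad(1\le j\le d),\qquad \hat R_\gamma\le C\rho_n\kappa_n(\mu_d).$$

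**Corollary 5.1.** Let $1\le d\le q<p$, and suppose that $f$ is known or $q<2s$. There is $C$ such that, for large $n$ and every distribution in $\mathcal P_d$ with $\mu_d\ge C\lambda_n^*$, with probability at least $1-2\delta$ we have $\hat d=d$ and

$$|(I-\Pi)\hat v_j|\le Cr_n(\mu_j)\quad(1\le j\le d),\qquad|\hat\Pi-\Pi|+|\hat\gamma-\gamma_0|\le Cr_n(\mu_d).$$

*Remark 5.2.* Take $s=4$, $q=d$, $f$ unknown and $\mu_d$ fixed, as in Xia (2008). Then (6) holds for large $n$. The rate is $n^{-1/2}$ for $d\le7$, $n^{-1/2}\log n$ for $d=8$, and $n^{-4/d}$ for $d>8$. This is faster than Xia's rate for every $d\ge4$, and it needs no smoothness of $f$. The Appendix compares the assumptions.

For the lower bound, let $\mathcal P_d(\lambda_1,\dots,\lambda_d)$ consist of the distributions in $\mathcal P_d$ with $\mu_i\ge\lambda_i$ for all $i\le d$. For orthonormal estimators $\hat v_1,\dots,\hat v_d$, define the loss

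$$\ell_j=\max_{i\le j}|(I-\Pi)\hat v_i|.$$

Note that $\ell_d\le|\hat\Pi-\Pi|\le\sqrt d\,\ell_d$.

**Theorem 5.2 (Optimality).** Let $1\le d<p$. There are $\lambda_0,c_*,c>0$ with the following property. Put $\bar r_n(\lambda)=r_n(\lambda)$ if $\lambda>c_*\lambda_n^*$, and $\bar r_n(\lambda)=1$ otherwise. For large $n$, all $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_d>0$, all $j\le d$, and all estimators,

$$\sup P\{\ell_j\ge c\,\bar r_n(\lambda_j)\}\ge\frac1{2d+2},\qquad \sup P\{|\hat\gamma-\gamma_0|\ge c\,\bar r_n(\lambda_d)\}\ge\frac1{2d+2}.$$

The suprema are over $\mathcal P_d(\lambda_1,\dots,\lambda_d)$. The bounds hold already for one known design density and bounded errors.

*Remark 5.3.* Since $r_n$ is decreasing, Corollary 5.1 gives $\ell_j\le Cr_n(\lambda_j)$ on this class when $\lambda_d\ge C\lambda_n^*$. Under the conditions of the corollary, the upper and lower bounds therefore match for every $j$.

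**Theorem 5.3 (Model selection).**

(I) Under the conditions of Corollary 5.1, suppose that $\gamma_0=0$ or $|\gamma_0|\ge C'r_n(\mu_d)$, with $C'$ large enough. Then the rule of Section 4 finds $d$ and decides correctly whether $\gamma_0=0$, with probability at least $1-2\delta$.

(II) Let $1\le d<p$. Within $\mathcal P_d$, for any tests of $d_B=d-1$ against $\mu_d\ge c_*\lambda_n^*$, the two maximal error probabilities sum to at least $1-o(1)$.

(III) Let $1\le d<p$ and $c_*\lambda_n^*\le\lambda\le\lambda_0$, and fix $t>0$. Among the distributions in $\mathcal P_d$ with $\mu_d\ge\lambda$, no tests of $\gamma_0=0$ against $|\gamma_0|\ge t\,r_n(\lambda)$ have both maximal error probabilities tending to 0.

## 6. AN ILLUSTRATION

The second term of $r_n(\lambda)$ dominates once $\lambda<n^{-(2s-2)/(2s+d)}$. At $\lambda=C\lambda_n^*$ the rate has order $(\log n)^{-1/2}(\sqrt{\log n}/n)^{2/(4s+d)}$. Under the conditions of Corollary 5.1, reducing $\lambda$ by a constant factor thus takes the minimax error from a negative power of $n$ to a constant. Table 1 evaluates these formulas for the smoothness used by Xia (2008).

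*Table 1. Orders for $s=4$, with logarithms omitted*

| $d$ | Second term dominates below | Second term | Threshold | Error just above threshold |
|---|---|---|---|---|
| 1 | $n^{-2/3}$ | $n^{-1}\lambda^{-5/4}$ | $n^{-12/17}$ | $n^{-2/17}$ |
| 2 | $n^{-3/5}$ | $n^{-1}\lambda^{-4/3}$ | $n^{-2/3}$ | $n^{-1/9}$ |
| 3 | $n^{-6/11}$ | $n^{-1}\lambda^{-17/12}$ | $n^{-12/19}$ | $n^{-2/19}$ |

## 7. CONCLUSION

When $f$ is known or $q<2s$, estimation in model (B) has a parametric regime, a slower regime that depends on the smoothness, and a regime without uniform consistency. Above the threshold, weak directions do not slow the estimation of strong ones.

We have not determined the optimal rate for unknown $f$ and $q\ge2s$. The work of Aronow and Lopatto (2026) on variance estimation suggests that roughness of the design may matter there. We also have not treated the strong directions when the weakest lies below the threshold, or derived a limit distribution. The estimator searches a large net and is not offered as a practical algorithm.

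## APPENDIX: ASSUMPTIONS AND PROOFS

Fix $p$, $D$, $\phi$, $s>1$, $L>0$, $\sigma>0$, and $0<c_0\le\min\{1,1/\operatorname{vol}(D)\}$.

**(A1) (Design)** $X$ has a density $f$ with $c_0\le f\le1/c_0$ on $D$.

**(A2) (Errors)** $\operatorname{var}(Y|X)\le\sigma^2$ on $\{X\in D\}$.

**(A3) (Regression function)** On $D$, $M$ equals a member of the class $\mathcal F_d$ of functions $\gamma^\top x+G(B^\top x)$ with $|\gamma|\le L$ and $B^\top B=I_d$. The derivatives of $G$ of orders $0,\dots,\lceil s\rceil-1$ are bounded by $L$ on $\mathbb R^d$. The last of them is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Derivatives are measured in operator norm.

The conditions on $G$ are invariant under rotations and translations. Also $\mathcal F_d\subset\mathcal F_q$ for $d\le q$, $|b|\le2L$, and $\mu_1\le L^2$.

Xia's conditions (C1), (C3) and (C4) give (A1), (A3) with $s=4$, and $\mu_d>0$ for a suitable window. With his trimming level $\omega_0$, take $D=\{f>\omega_0/2\}$ and $\phi$ positive on the closure of $\{f>\omega_0\}$. Assumption (A2) replaces his condition $E|Y|^5<\infty$, and neither implies the other. He normalizes $(\gamma,B)$ by $\operatorname{cov}(X)$. Passing to that normalization adds $O_P(n^{-1/2})$ when this matrix is nonsingular and $E|X|^4<\infty$.

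**Lemma A.1.** Inequality (3) holds on $\mathcal P_q$ for $m\ge2$.

*Proof.* Put $\omega_i^*=\zeta(X_i)/\{mf(X_i)\}$, so that $E|\omega^*|^2\le\|\zeta\|^2/(c_0m)$. For known $f$ the estimator is unbiased, and (3) follows from its variance.

For unknown $f$ we compare with $\omega^*$, as do Hirshberg and Wager (2021). Given the design, the mean absolute error is at most

$$\{\Delta(\omega)^2+\sigma^2|\omega|^2\}^{1/2}\le\Delta(\omega^*)+\sigma|\omega^*|.$$

By symmetrization, $E\Delta(\omega^*)\le2E\sup_F|\sum_i\eta_i\omega_i^*F(X_i)|$, where the $\eta_i$ are independent random signs.

In the supremum norm on $D$, the class $\mathcal F_q$ has $\epsilon$-entropy at most $C\epsilon^{-q/s}$. This holds for the links by van der Vaart and Wellner (1996, Thm. 2.7.1). Since the links are Lipschitz, discretizing $(\gamma,B)$ adds only a logarithmic term.

Given the design, the symmetrized process is sub-Gaussian for the metric $|\omega^*|\sup_D|F-F'|$. Its increments are also bounded by $\sqrt m$ times this metric. Dudley's entropy bound, applied to an $m^{-s/q}$-net, bounds its expected supremum by

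$$C|\omega^*|\Big(m^{1/2-s/q}+\int_{m^{-s/q}}^{C}\epsilon^{-q/(2s)}d\epsilon\Big)\le C|\omega^*|\sqrt m\,\rho_m.$$

Taking expectations proves (3). ∎

**Lemma A.2.** Fix an instrument with $j$ entries and a $p\times j$ matrix $A$ of rank $j$.

(i) $\beta(A,P')\le\beta(A,P)+|P-P'|\,\alpha(A)$.

(ii) Suppose that $|w^\top(A'-A)a|\le\xi N(w,a)$ for all $w,a$, and that $\xi\alpha(A)\le1/2$. Then $A'$ has rank $j$, and $\beta(A',P)\le2\beta(A,P)$ for all $P$. If $PA=A$, then $|(I-P)\Pi_{A'}|\le2\xi\beta(A,P)$.

*Proof.* If $P'w=0$, then $w=(I-P)w+(P-P')w$. Since $N(\cdot,a)$ is a seminorm, (i) follows.

In (ii), $|(A'-A)a|\le\xi\alpha(A)|Aa|\le|Aa|/2$, so $|Aa|\le2|A'a|$. This gives the first two claims. If $PA=A$, $Pw=0$, $|w|\le1$ and $|A'a|\le1$, then $|w^\top A'a|\le\xi N(w,a)\le2\xi\beta(A,P)$. ∎

We also use the fact that $|P-P'|=|(I-P)P'|$ for orthogonal projections of equal rank.

**Lemma A.3.** Assume the conditions of Theorem 5.1 with $c$ small enough. With probability at least $1-\delta/2$, for every $j\le d$ the list $\Psi$ contains an instrument with $j$ entries such that

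$$\alpha_\psi(A_\psi)\le Ck(\mu_j)\kappa_n(\mu_j),\qquad\beta_\psi(A_\psi,\Pi)\le C\kappa_n(\mu_j).$$

The constant $C$ does not depend on $c$.

*Proof.* Rotate $B$ so that $B^\top\Omega B=\operatorname{diag}(\mu_1,\dots,\mu_d)$. Take $d'=d$ and $(\gamma',B')$ within $1/n$ of $(\gamma,B)$. Fix $j$, write $\lambda=\mu_j$, and let $k=\lceil C_3k(\lambda)\rceil$, where $C_3$ is a large constant.

Since $k(\lambda)\lambda^{-1/2}=k(\lambda)^s$, condition (6) gives $\tau k^s\le Cc$. We always have $\tau\ge C^{-1}(\log n/n)^{1/2}$, and for unknown $f$ also $\tau\ge C^{-1}(\log n/n)^{s/q}$. Hence

$$k^{2s}\le Cn/\log n,\qquad\text{and, for unknown }f,\quad k^d\le c'n/\log n,\tag{A.1}$$

where $c'\to0$ as $c\to0$. In particular, $k\le k^s\le n$ for large $n$.

*Step 1: the initial fit.* Let $\mathcal U$ be the closed $1/k$-neighborhood of $B'^\top\operatorname{supp}\phi$. A fixed neighborhood of $\operatorname{supp}\phi$ lies in $D$. So for $C_3$ large, $f_U$ is bounded above and below on every cube that meets $\mathcal U$. Also $E(Z|X)=G(U)+O(1/n)$ on $D$. We claim that $\hat G=\bar G+\Xi$ on $\mathcal U$, with

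$$\sup_{\mathcal U}|\bar G-G|\le Ck^{-s},\qquad E\langle\Xi,g\rangle^2\le C\|g\|^2/n\tag{A.2}$$

for every nonrandom continuous $g$ supported in $\mathcal U$. For known $f$, take $\bar G(u)=E(Z|U=u,X\in D)$. The second bound is then the variance bound for an iid average.

For unknown $f$, we prove (A.2) conditionally on the design, on an event of probability $1-o(1)$. On a cube that meets $\mathcal U$, let $e(u)$ be the vector of an $L^2$-orthonormal polynomial basis. Then $|e|^2\le Ck^d$, and $\Gamma=\sum_ie(U_i)e(U_i)^\top$ has mean at least $C^{-1}nI$.

We use the matrix Chernoff bound (Tropp 2012, Thm. 1.1). Suppose independent positive semidefinite $r\times r$ matrices have norm at most $K_0$ and their sum has mean at least $\mu I$. Then the sum has least eigenvalue below $\mu/2$ with probability at most $re^{-\mu/(8K_0)}$.

Together with the scalar Chernoff bound, this shows that $\Gamma\succeq C^{-1}nI$ and that the cube holds at most $Cnk^{-d}$ points, except with probability $C\exp(-nk^{-d}/C)$. By (A.1), the union of these exceptional events over the $O(k^d)$ cubes has probability $o(1)$.

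Let $\bar G$ be the fit to the values $E(Z_i|X_i)$. On each cube these differ from a Taylor polynomial of $G$ by $O(k^{-s})$. The fit reproduces the polynomial. The remainder contributes a coefficient vector of norm $O(k^{-s-d/2})$, and hence a function of size $O(k^{-s})$. The coefficient vectors of $\Xi$ are centered, independent across cubes, and have covariance at most $\sigma^2\Gamma^{-1}\preceq CI/n$. Bessel's inequality completes the proof of (A.2).

*Step 2: bias and noise.* Write $\hat H=\bar H+W$ according to $\hat G=\bar G+\Xi$. Let $B_j$ consist of the first $j$ columns of $B$, and put

$$h=\phi B_j^\top(\nabla M-b),\qquad\Lambda=\int hh^\top=\operatorname{diag}(\mu_1,\dots,\mu_j),\qquad|a|_\Lambda=\|a^\top h\|\ge\sqrt\lambda\,|a|.$$

By (A.2) and the moments of $K$, we have $\nabla(K_k*\bar G)-\nabla G=O(k^{1-s})$ on $B'^\top\operatorname{supp}\phi$. On the same set, the derivatives of $K_k*\bar G$ of order $i\le\bar s+1$ are $O(1+k^{i-s})$. Replacing $B'$ by $B$ in $\nabla G(B'^\top x)$ costs $O(n^{-\min(1,s-1)})=O(k^{1-s})$. These constants do not depend on $C_3$. So for $C_3$ large,

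$$\|a^\top(\bar H^\circ-h)\|\le Ck^{1-s}|a|\le|a|_\Lambda/4.\tag{A.3}$$

Apply (A.2) to translates of the derivatives of $K_k$. On $B'^\top\operatorname{supp}\phi$ this gives $E|W|^2\le Ck^{d+2}/n$ and $E|\nabla W|^2\le Ck^{d+4}/n$. By Markov's inequality, with probability at least $1-\delta/(4d)$,

$$\|W^\circ\|\le\nu,\qquad\|\phi\,(\nabla W)(B'^\top\cdot)\|\le k\nu,\qquad\text{where }\nu=Ck^{1+d/2}n^{-1/2}.\tag{A.4}$$

Next consider $\Phi=\int\Lambda^{-1/2}h\,W^{\circ\top}$. Since $\int\phi h=0$, its $(i,l)$ entry is $\int g_iW_l$, where $g_i(u)$ is the integral of $\phi h_i/\sqrt{\mu_i}$ over the fiber $\{B'^\top x=u\}$. The Cauchy–Schwarz inequality gives $\|g_i\|\le C$. By Young's inequality, the entry equals $\langle\Xi,g\rangle$ for a nonrandom $g$ supported in $\mathcal U$ with $\|g\|\le Ck$. Therefore

$$P(|\Phi|>\sqrt\lambda/4)\le Ck^2/(n\lambda)\le Ck^{2s}/n=o(1).$$

From now on, assume (A.4) and $|\Phi|\le\sqrt\lambda/4$.

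*Step 3: a lower bound for $A_\psi$.* We have $B_j^\top A_\psi=\int h\hat H^{\circ\top}$, so

$$\Lambda^{-1/2}B_j^\top A_\psi a=\Lambda^{1/2}a+\int\Lambda^{-1/2}h\,(\bar H^\circ-h)^\top a+\Phi a.$$

The entries of $\Lambda^{-1/2}h$ are orthonormal. By Bessel's inequality and (A.3), the second term has norm at most $|a|_\Lambda/4$. The third term obeys the same bound. Thus $|A_\psi a|\ge\sqrt\lambda\,|a|_\Lambda/2$. Consequently, $|A_\psi a|\le1$ implies

$$|a|_\Lambda+\nu|a|\le2\lambda^{-1/2}+2\nu/\lambda\le C\kappa_n(\lambda).\tag{A.5}$$

*Step 4: upper bounds for $N$.* The compactly supported function $g=a^\top\bar H^\circ$ has $\|g\|\le5|a|_\Lambda/4$. Its derivatives of order $\bar s$ are $O(k^{\bar s+1-s}|a|)$. Plancherel's identity and the inequality $|t|\le k+k^{1-\bar s}|t|^{\bar s}$ give

$$\|\nabla g\|\le k\|g\|+Ck^{2-s}|a|\le Ck|a|_\Lambda.$$

Together with (A.4), this yields $N(w,a)\le Ck|w|(|a|_\Lambda+\nu|a|)$ for all $w$.

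If $B'^\top w=0$, then $\partial_w\psi=2(\partial_w\phi)\hat H^\circ$, so the same bound holds without the factor $k$. If $\Pi w=0$, then $|B'^\top w|\le|w|/n\le|w|/k$. Splitting $w$ along and orthogonally to $B'$ then gives $N(w,a)\le C|w|(|a|_\Lambda+\nu|a|)$.

Combine these bounds with (A.5), and take a union bound over $j$. ∎

### Proof of Proposition 5.1

Condition on the first part of the sample. By (3), each block estimate errs by more than $4C_1\rho_m$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}$. Hence, on an event $\mathcal E$ of probability at least $1-1/n$, every $\tilde A_\psi$ satisfies (4) with $\xi=\tau$.

On $\mathcal E$, apply Lemma A.2(ii) to an admissible $\psi$, with $(A,A')=(\tilde A_\psi,A_\psi)$. It shows that $A_\psi$ has full column rank. Its columns lie in $\mathcal S$, so $\hat d\le d_B$.

Suppose that $\hat d=d_B\ge1$. For the instrument of Step II, the columns of $A_\psi$ span $\mathcal S$, and the lemma gives $|\tilde\Pi-\Pi|\le\hat R_0$. For $\psi=\psi^{(j)}$, the two parts of the lemma then give

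$$\alpha(A_\psi)\le1/\tau,\qquad\beta(A_\psi,\Pi)\le2\beta(\tilde A_\psi,\Pi)\le2\hat\beta_j.$$

Now condition on the first two parts, and let $\xi_j$ be the value of $\xi$ for $\hat A_j$. By (3), $|\hat b-b|+\sum_j\xi_j$ has expectation at most $C_2\rho_n$. It is therefore at most $t_\delta$ with probability at least $1-\delta$.

Since $J\asymp\log n$, we have $\tau/\rho_n\to\infty$, so $t_\delta\le\tau/2$ for large $n$. Lemma A.2(ii) shows that $\hat A_j$ has rank $j$ and that $|(I-\Pi)\hat v_j|\le4t_\delta\hat\beta_j$. Finally,

$$|\hat\Pi-\Pi|\le\sum_{j=1}^{\hat d}\hat R_j,\qquad|\hat\gamma-\gamma_0|\le|\hat b-b|+2L|\hat\Pi-\Pi|\le\hat R_\gamma.$$

The last display also covers $\hat d=d_B=0$. ∎

### Proof of Theorem 5.1 and Corollary 5.1

Write $k_j=k(\mu_j)$ and $\kappa_j=\kappa_n(\mu_j)$. Both are nondecreasing in $j$. Work on $\mathcal E$ and on the event of Lemma A.3. Let $A_j$ and $\tilde A_j$ be the true and estimated matrices of the $j$th instrument in that lemma.

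For $c$ small, (6) gives $\tau\alpha(A_j)\le1/4$. By Lemma A.2(ii), this instrument is admissible, with $\alpha(\tilde A_j)\le Ck_j\kappa_j$ and $\beta(\tilde A_j,\Pi)\le C\kappa_j$. Hence $\hat d=d$.

For $j=d$ we also have $|\Pi_{\tilde A_d}-\Pi|\le2\tau\beta(A_d,\Pi)$. Lemma A.2(i) then gives $\beta(\tilde A_d,\Pi_{\tilde A_d})\le3\beta(A_d,\Pi)$. Thus $\hat R_0\le C\tau\kappa_d\le C/k_d$. Using $|\tilde\Pi-\Pi|\le\hat R_0$, we obtain

$$\hat\beta_j\le\beta(\tilde A_j,\Pi)+2\hat R_0\,\alpha(\tilde A_j)\le C\kappa_j(1+k_j/k_d)\le C\kappa_j.$$

This bounds the radii, since $\kappa_d\ge1/L$. Proposition 5.1 supplies (5), and the theorem follows.

In the setting of the corollary, $\rho_n=n^{-1/2}$ and $\tau\asymp(\log n/n)^{1/2}$. The left side of (6) therefore has order

$$\sqrt{\log n}\,\big(k_d^s/\sqrt n+k_d^{2s+d/2}/n\big).$$

If $\mu_d\ge C\lambda_n^*$, the first term tends to 0 and the second is at most $C^{-(4s+d)/(4s-4)}$. So (6) holds for $C$ large. ∎

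### Proof of Theorem 5.2

We use mixtures over random signs (Ingster and Suslina 2003) and compare them cell by cell, as in Birgé and Massart (1995). We write $n$ for the total sample size, which affects only constants.

*Step 1: the distributions.* Center the nonlinear terms below at a point where $\phi>0$, and for notation take this point to be the origin. Let $f=c_0$ on a set of volume $1/c_0$ that contains $D$ and lies in $\{|x|\le R\}$. Fix $j$, and put $\lambda=\max(\lambda_j,c_*\lambda_n^*)$.

Let $e_1,\dots,e_p$ be the coordinate vectors. For $j\le l\le d$, let $B_{l,\theta}$ be $(e_1,\dots,e_d)$ with column $l$ replaced by $e_l\cos\theta+e_{d+1}\sin\theta$. Put

$$M_0(x)=Lx_d+G_0(x_1,\dots,x_{j-1}).$$

Here $G_0$ satisfies (A3) with bound $L/2$ and is a positive multiple of $|u|^2$ near 0. For $j=1$, take $G_0=0$.

Choose a nonzero smooth $\chi$ with $0\le\chi\le1$ and support in $(-1/4,1/4)^d$. For signs $\eta_z$ and small constants $a_0,\epsilon_0$, define

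$$g(x)=a\sum_{z\in\mathbb Z^d,\ |z|_\infty\le\epsilon_0k}\eta_z\,\chi(kB_{l,\theta}^\top x-z),\qquad a=a_0k^{-s}\le1/2.$$

Let $Y=M_0(X)+\sigma S$, where $S=\pm1$ and $E(S|X)=g(X)$. Then $M=M_0+\sigma g$. For $a_0$ small and $k\ge1$, this distribution is in $\mathcal P_d$.

Let $v\in\mathbb R^d$ be a unit vector. On the cell $|ku-z|_\infty<1/2$, the function $v^\top\nabla G(u)$ is an affine function plus $\sigma ak\eta_z(v^\top\nabla\chi)(ku-z)$. The function $v^\top\nabla\chi$ is nonzero and vanishes near the boundary of the unit cell. By compactness, its $L^2$ distance on that cell from the affine functions is bounded below uniformly in $v$.

There are at least $(\epsilon_0k)^d$ cells, and $\phi$ is bounded below near 0. Summing over cells gives $\mu_d\ge c_1a^2k^2$ for large $k$. Choose $k$ so that $c_1a^2k^2=\lambda$. Then $k\asymp k(\lambda)$, and $k$ is large if $\lambda_0$ is small.

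The first $j-1$ eigenvalues for $M_0$ are positive constants, and $|\nabla g|\le C\sqrt\lambda$. So for $\lambda_0$ small we have $\mu_i\ge\lambda_0$ for $i<j$. All these distributions therefore lie in $\mathcal P_d(\lambda_1,\dots,\lambda_d)$, with $\mathcal S=\operatorname{span}(B_{l,\theta})$.

Let $Q_{l,\theta}$ be the law of the sample averaged over uniform signs $\eta$. The law $Q_0=Q_{l,0}$ does not depend on $l$.

*Step 2: separation.* Let $0<\theta\le\pi/2$. Consider $\operatorname{span}(e_1,\dots,e_d)$ and the spaces $\operatorname{span}(B_{l,\theta})$ for $j\le l\le d$. There are at most $d+1$ of them. We claim that any orthonormal $\hat v_1,\dots,\hat v_j$ satisfy

$$\ell_j\ge\sin\theta/(3d)\quad\text{for at least one of these spaces.}\tag{A.6}$$

Indeed, their span contains a unit vector $v$ orthogonal to $e_1,\dots,e_{j-1}$. Suppose that $v$ is within $\epsilon$ of all the spaces. Then $\sum_{i>d}v_i^2\le\epsilon^2$, and $|v_l\sin\theta-v_{d+1}\cos\theta|\le\epsilon$ for $j\le l\le d$. Hence $1\le(1+4d)\epsilon^2/\sin^2\theta$. The distance of $v$ from each space is at most $\sqrt j$ times the corresponding $\ell_j$, and (A.6) follows.

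For $j=l=d$, the linear component is $\gamma_0(\theta)=L(I-B_{d,\theta}B_{d,\theta}^\top)e_d$. Therefore

$$\gamma_0(0)=0,\qquad|\gamma_0(\theta)-\gamma_0(\theta')|=L|\sin(\theta-\theta')|.\tag{A.7}$$

*Step 3: small rotations.* We show that, for $0<\theta\le1/(4Rk)$,

$$\mathrm{KL}(Q_{l,\theta},Q_0)\le C(k\theta)^2na^2\min(1,na^2k^{-d})\le C\theta^2/r_n(\lambda)^2.\tag{A.8}$$

The second inequality follows from $a\asymp k^{-s}$ and $\lambda\asymp a^2k^2$. For fixed $\eta$, the rotation changes $g$ by at most $Cak\theta$. Convexity of the divergence then gives the bound $C(k\theta)^2na^2$. It remains to treat the case $na^2k^{-d}\le1$.

For both angles, the bump $z$ vanishes outside the cell $\{|kB_{l,0}^\top x-z|_\infty<1/2\}$ when $|x|\le R$. Given the design, the signs $S_i$ in different cells are therefore independent under both mixtures. Outside the cells, the two laws agree.

Consider a cell with $m$ points. Let $g_i$ and $g_i'$ be the values of its bump, with $\eta_z=1$, at the angles $\theta$ and 0. At angle $\theta$, the density relative to uniform signs is

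$$\mathcal L=\tfrac12\prod_i(1+g_iS_i)+\tfrac12\prod_i(1-g_iS_i)=\sum_{|I|\text{ even}}\ \prod_{i\in I}g_iS_i.$$

Define $\mathcal L'$ likewise. The arithmetic–geometric mean inequality gives $\mathcal L'\ge(1-a^2)^{m/2}\ge(1+a^2)^{-m}$. The products $\prod_IS_i$ are orthonormal, and $|\prod_Ig_i-\prod_Ig_i'|\le C|I|a^{|I|}k\theta$. So the chi-squared divergence in the cell, which bounds its Kullback–Leibler divergence, is at most

$$C(k\theta)^2(1+a^2)^m\sum_{i\ge2}\binom mi i^2a^{2i}\le C(k\theta)^2a^4\,m(m-1)(1+3a^2)^{m-2}.$$

The count $m$ is binomial with success probability $\pi_z\le Ck^{-d}$. Thus

$$E\{m(m-1)(1+3a^2)^{m-2}\}\le n^2\pi_z^2e^{3n\pi_za^2}\le Cn^2k^{-2d}.$$

Summing over the $O(k^d)$ cells proves (A.8).

Since $\lambda\ge c_*\lambda_n^*$, we have $kr_n(\lambda)\to0$ uniformly. So (A.8) applies to $\theta=t\,r_n(\lambda)$ for every fixed $t$ and large $n$. For $t$ small, Pinsker's inequality puts each $Q_{l,\theta}$ within $1/(2d+2)$ of $Q_0$ in total variation.

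One of the events in (A.6) has $Q_0$-probability at least $1/(d+1)$. It then has probability at least $1/(2d+2)$ under its own mixture, and hence under some component of that mixture. The same argument with (A.7) and two hypotheses handles $\gamma_0$. This proves the theorem when $\lambda_j>c_*\lambda_n^*$.

*Step 4: the threshold.* Let $\lambda=c_*\lambda_n^*$. Then

$$n^2a^4k^{-d}\le Cc_*^{(4s+d)/(2s-2)}\log n,\qquad k^{1/2}\ge n^{1/(8s+2d)}\quad\text{for large }n.\tag{A.9}$$

Let $Q_*$ be the law of the sample when $g=0$. Let $\bar Q$ be the average of $Q_{l,\theta}$ over $\theta$ uniform on a fixed subinterval of $[0,\pi/2]$. We show that $\chi^2(\bar Q,Q_*)\to0$.

For independent draws $(\theta,\eta)$ and $(\theta',\eta')$,

$$1+\chi^2(\bar Q,Q_*)=E\Big(1+\int gg'f\Big)^n\le E\exp(n\eta^\top V\eta'),$$

where

$$V_{zz'}=a^2\int\chi(kB_{l,\theta}^\top x-z)\,\chi(kB_{l,\theta'}^\top x-z')f(x)\,dx\ge0.$$

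The row and column sums of $V$ are at most $Ca^2k^{-d}$, so $n|V|\to0$ by (A.9). The entries sum to at most $a^2$. Two planar strips of width $1/k$ at angle $\theta-\theta'$ meet in area $1/\{k^2|\sin(\theta-\theta')|\}$. Hence

$$V_{zz'}\le Ca^2k^{-d}\varpi,\qquad\varpi=\min\Big\{1,\frac1{k|\sin(\theta-\theta')|}\Big\}.$$

Apply $\cosh x\le e^{x^2/2}$ twice, to replace $\eta'$ and then $\eta$ by standard Gaussian vectors. Given the angles, this yields

$$E\exp(n\eta^\top V\eta')\le\det(I-n^2V^\top V)^{-1/2}\le\exp\Big(n^2\sum V_{zz'}^2\Big)\le\exp(Cn^2a^4k^{-d}\varpi).$$

By (A.9), we can choose $c_*$ so that the last bound is at most $n^{\varpi/(16s+4d)}$. The event $|\sin(\theta-\theta')|\le k^{-1/2}$ has probability $O(k^{-1/2})$, so it contributes $o(1)$ to the expectation. Off that event, $\varpi\le k^{-1/2}$ and the bound tends to 1. Thus $\chi^2(\bar Q,Q_*)\to0$.

Put $\epsilon=1/(6d)$. Use the interval $[0,\epsilon]$ with $l=d$, and the interval $[\pi/2-\epsilon,\pi/2]$ with each $l$. All these mixtures approach $Q_*$ in total variation. Changing an angle by at most $\epsilon$ changes $\ell_j$ by at most $\epsilon$. So (A.6) with $\theta=\pi/2$ gives $\ell_j\ge1/(6d)$ with probability at least $1/(d+1)-o(1)$ under one of the mixtures.

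For $j=d$, (A.7) separates the linear components on the two intervals by at least $L/2$. This gives an error of at least $L/4$ with probability at least $1/2-o(1)$. ∎

### Proof of Theorem 5.3

For (I), work on the event of Theorem 5.1. There $|\hat\gamma|\le\hat R_\gamma$ if $\gamma_0=0$, and $|\hat\gamma|>\hat R_\gamma$ if $|\gamma_0|>2\hat R_\gamma$. Moreover, $\hat R_\gamma\le Cr_n(\mu_d)$.

For (II), take $j=d$ in Step 4 above. The law $Q_*$ has $d_B=d-1$, every component of $\bar Q$ has $\mu_d\ge c_*\lambda_n^*$, and the total variation distance between $\bar Q$ and $Q_*$ tends to 0.

For (III), take $j=l=d$ and $\theta=2t\,r_n(\lambda)/L$. By (A.7), $Q_0$ is a mixture over the null and, for large $n$, $Q_{d,\theta}$ is a mixture over the alternative. By (A.8), their divergence is bounded. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov 2009, Lemma 2.6). ∎
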